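# Sharp Identification and Inference for High Dimensional Factor Models with Weak Regime Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how different the regimes of a high dimensional factor model must be for the hidden regime to be identified from one observation. Urga and Wang (2024) require, at every date, a squared distance of order $N$ between the common component and the loading spaces of the other regimes. We show that it suffices for the squared distance between the loadings to be large relative to $1+N/T$. A ridge version of this condition, which also covers nested loading spaces and weak factors, is necessary and sufficient. The EM algorithm with suitable random starts attains it, for any relative size of $N$ and $T$. When the regime covariance matrices have comparable determinants, the real-time classification error has the optimal order. With pervasive factors, the estimated loadings and factors have the limit distributions of the case with observed regimes, for almost all series and dates and under conditions on $N/T$.

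## 1 Introduction

The literature on unstable factor loadings is most complete for structural breaks. Bai, Han and Shi (2020) date breaks that may be small, and Duan, Bai and Han (2023) allow factors to emerge or disappear. Pelger and Xiong (2022) treat recurrent changes driven by an observed state. In all these settings, the calendar or the observed state indicates which observations can be pooled.

With unobserved recurrent regimes, each observation has to be classified. Liu and Chen (2016) combine eigenanalysis with the Viterbi algorithm. Barigozzi and Massacci (2025) apply an EM algorithm to pooled principal components and derive limit distributions that contain a bias. The strongest classification result we know is Theorem 2 of Urga and Wang (2024), hereafter UW, on which their limit theory rests. It states that the quasi-maximum likelihood estimator identifies the regime from a single observation, provided that
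$$\min_t\|M_{\Lambda_k^0}\Lambda_j^0f_t^0\|^2\ge cN\qquad(j\ne k).\tag{1}$$
Here $\Lambda_j^0$ is the loading matrix of regime $j$ and $f_t^0$ is the vector of factors. UW also need moments of order $\alpha>16$, and their limit distributions need $T^{16/\alpha}/N\to0$.

Condition (1) excludes several cases of interest. It fails for Gaussian factors, which occasionally come close to zero; UW observe the effect in their simulations. It also fails if only a small sector of the panel switches, or if a recession adds a factor to those present in an expansion.

This paper replaces (1) by a necessary and sufficient condition, $\kappa_{NT}\to\infty$, where $\kappa_{NT}$ is a function of the loadings defined in (4). The condition holds in particular if, for each pair of regimes taken in at least one order,
$$\frac{\|M_{\Lambda_k^0}\Lambda_j^0\|^2}{1+N/T}\to\infty .$$
Thus, when $N=O(T)$, the required squared distance falls from order $N$ to any diverging sequence. Theorem 2 proves sufficiency, with two moments of the factors and no restriction on $N/T$. Theorem 3 proves necessity for every sequence of loadings. Together they also give the exact order of the classification error when the regime covariance matrices have comparable determinants.

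Under the same identification condition we obtain convergence rates, limit distributions and a consistent estimator of the number of regimes. These results apply to the output of the EM algorithm. Barigozzi and Massacci (2025) point out that the theory of UW does not show that the algorithm reaches the maximum likelihood estimator.

Our proof starts from the likelihood comparison in UW's Theorem 1. They bound the log-determinants by $O_p(T\log N)$, which is larger than the signal we allow. We instead show that the quadratic part of the likelihood absorbs the log-determinants up to $O_p(T)$. This determines each regime's covariance matrix up to a bounded factor, which is enough for classification.

Several other ingredients have precedents. Controlling the errors through their spectral norm follows Moon and Weidner (2015) and Bai and Ng (2023). Duan, Bai and Han (2023) use log-determinants to detect emerging factors, and Gurdogan and Menz (2026) add a ridge to that criterion. Our condition is a form of the spectral separation used for Gaussian mixtures by Bakshi and Kothari (2020). Kaddouri and Ndaoud (2026) obtain sharp thresholds for a different model, with a switching mean and independent Gaussian noise.

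Section 2 describes the model and the estimator. Section 3 states the asymptotic results, Section 4 treats model selection, and Section 5 concludes. The appendix contains the proofs.

Limits are taken as $N,T\to\infty$, and $\delta_{NT}=\min\{\sqrt N,\sqrt T\}$. We write $\|A\|$, $\|A\|_F$ and $|A|$ for the spectral norm, Frobenius norm and determinant. $P_A$ projects on the columns of $A$, $M_A=I-P_A$, and $\preceq$ is the positive semidefinite order. The letters $c,C,M$ denote positive constants, and "w.p.a.1" means with probability approaching one.

## 2 Identification and Estimation

We observe the $N$-vectors
$$x_t=\Lambda^0_{z_t}f_t^0+e_t,\qquad t=1,\dots,T.\tag{2}$$
The state $z_t\in\{1,\dots,J^0\}$ is unobserved. The matrix $\Lambda_j^0=(\lambda^0_{j1},\dots,\lambda^0_{jN})'$ is nonrandom and has $r_j^0\le\bar r$ columns. The integers $J^0\ge2$, $r_j^0$ and $\bar r$ are fixed, and $J^0$ is known until Section 4.

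Let $X$ and $E$ be the $T\times N$ matrices of observations and errors. Let $T_j$ be the number of dates in regime $j$, and let $P^0$ project on the span of $\Lambda^0=(\Lambda_1^0,\dots,\Lambda^0_{J^0})$.

### 2.1 Identification

Set $\sigma^2=1+N/T$, so that $N/\sigma^2$ is of order $\delta_{NT}^2$. For matrices $A,B$ with $N$ rows, define
$$\Sigma(A)=AA'+\sigma^2I_N,\qquad G(A,B)=A'\Sigma(B)^{-1}A,\qquad\kappa(A,B)=1+\|G(A,B)\|.$$
The matrix $G(A,B)$ measures the loss in a ridge regression of $A$ on $B$:
$$v'G(A,B)v=\min_b\{\sigma^{-2}\|Av-Bb\|^2+\|b\|^2\}.\tag{3}$$
Write $\Sigma_j^0=\Sigma(\Lambda_j^0)$, $G_{jk}=G(\Lambda_j^0,\Lambda_k^0)$ and $\kappa_{jk}=\kappa(\Lambda_j^0,\Lambda_k^0)$. The identification condition is
$$\kappa_{NT}:=\min_{j\ne k}\max\{\kappa_{jk},\kappa_{kj}\}\to\infty.\tag{4}$$

By (3), $G_{jk}\succeq\sigma^{-2}\Lambda_j^{0\prime}M_{\Lambda_k^0}\Lambda_j^0$. The following cases satisfy (4) and need not satisfy (1).

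- **Small switches.** Let $N=O(T)$, with one factor and $\lambda^0_{1i}=1$. It suffices that $n\le N/2$ of the loadings double in regime 2, where $n\to\infty$ arbitrarily slowly.
- **Nested spaces.** Let $\Lambda_2^0=(\Lambda_1^0,\lambda)$ with $\|M_{\Lambda_1^0}\lambda\|/\sigma\to\infty$.
- **Equal spaces.** Let $\Lambda_2^0=\epsilon\Lambda_1^0$ with $\epsilon\to0$ and $\|\Lambda_1^0\|/\sigma\to\infty$.

### 2.2 The Quasi-Likelihood

Fix a transition matrix $Q$ and an initial distribution $\phi$, both with positive entries. They need not describe the true state process. Let $L_{tk}$ be the $\mathcal N(0,\Sigma(\Lambda_k))$ density at $x_t$, and define
$$l(\Lambda)=\log\sum_{k_1,\dots,k_T}\phi_{k_1}\prod_{t=2}^TQ_{k_tk_{t-1}}\prod_{t=1}^TL_{tk_t}.$$
This is the criterion of UW with the working variance fixed at $1+N/T$. Any nonrandom variance of the same order does equally well. In particular, when $N=O(T)$ our results cover their estimator with $\sigma^2=1$.

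We call $\tilde\Lambda$ a *near maximizer* if its $J^0$ blocks have at most $\bar r$ columns each and
$$l(\tilde\Lambda)\ge l(\Lambda^0)-O_p(T).$$
The global maximizer over blocks with $r_j$ columns qualifies whenever $r_j^0\le r_j\le\bar r$. The numbers of factors may therefore be overstated.

Throughout, $\tilde\Lambda$ is a near maximizer. We write $\tilde p_{tj}$ for the probability of $z_t=j$ in the working model at $\tilde\Lambda$, given any set of observations that includes $x_t$. It may be smoothed, filtered, or based on $x_t$ alone.

### 2.3 EM Algorithm

Choose $r_j$ as above and let $r_+=\sum_jr_j$. Let $\hat s_t'$ be the rows of the best rank-$r_+$ approximation of $X$.

*Start.* For each $j$, draw $r_j$ dates independently and uniformly. Use the corresponding vectors $\hat s_t$ as the columns of $\Lambda_j$.

*E-step.* Compute the smoothed probabilities $p_{tj}$ and the matrices $S_j=\sum_tp_{tj}x_tx_t'/\sum_tp_{tj}$.

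*M-step.* Take the $r_j$ leading eigenvectors of $S_j$ as the columns of $\Lambda_j$. An eigenvector with eigenvalue $\rho$ is given squared length $\max\{\rho-\sigma^2,0\}$.

Run any number of iterations from each of several independent starts, and keep the result with the largest likelihood.

The E- and M-steps are those of UW; see also Tipping and Bishop (1999). The start combines spectral projection (Vempala and Wang, 2004) with random sampling of small subsets (Fischler and Bolles, 1981).

### 2.4 Estimating the Factors

For inference, let $\hat\Lambda_j=(\hat\lambda_{j1},\dots,\hat\lambda_{jN})'$ result from one M-step with $r_j^0$ columns and weights $\tilde p_{tj}$. At a fixed point of the algorithm with the true numbers of factors, $\hat\Lambda=\tilde\Lambda$. Define
$$\hat z_t=\arg\max_j\tilde p_{tj},\qquad\hat f_{tj}=(\hat\Lambda_j'\hat\Lambda_j+\sigma^2I)^{-1}\hat\Lambda_j'x_t,\qquad\hat f_t=\hat f_{t\hat z_t}.$$
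UW average $\hat f_{tj}$ over $j$. We select the most probable regime, because the other weights may vanish slowly under weak switching.

## 3 Asymptotic Results

### 3.1 Assumptions

**Assumption 1.** (1) $\mathbb E\|f_t^0\|^2\le M$.

(2) For each $\epsilon>0$ there is $c>0$ such that w.p.a.1
$$\max_j\sup_{\|v\|=1}\#\{t\le T:z_t=j,\ |v'f_t^0|\le c\}\le\epsilon T.$$

(3) We have
$$h_{NT}:=1+\max_j\sup_{\|v\|=1}\frac1T\sum_{t:z_t=j}\log^+\frac1{(v'f_t^0)^2+\sigma^2/N}=O_p(1).$$

Part (2) is the uniform form of UW's requirement that the factors be nondegenerate on every subsample of positive proportion. Part (3) makes it quantitative. Both allow the factors to come arbitrarily close to zero, as the next result shows.

**Proposition 1.** *Suppose that, conditionally on the states, $\mathbb E\|f_t^0\|^2\le M$ and each $v'f_t^0$ with $\|v\|=1$ has a density bounded by $M$. Suppose also that the conditional strong mixing coefficients of the factors at lag $n$ are at most $Mn^{-\nu}$, for some $\nu\in(0,1)$. Then Assumption 1 holds.*

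**Assumption 2.** (1) $\|\Lambda_j^0\|^2\le MN$ for each $j$. (2) $\kappa_{NT}\to\infty$.

**Assumption 3.** $\|E\|^2=O_p(N+T)$.

Assumption 2 does not require pervasive factors. Assumption 3 holds, for example, if $E=A\mathcal EB$, where $\|A\|$ and $\|B\|$ are bounded and the $T\times N$ matrix $\mathcal E$ has independent centered entries with bounded fourth moments (Latała, 2005). It allows heteroscedasticity and dependence in both dimensions.

**Assumption 4.** $T_j/T\xrightarrow{p}q_j^0>0$ for each $j$.

Assumptions 1–4 impose no independence among states, factors and errors. The next assumption is used only for statements about a prescribed date $t>T$.

**Assumption 5.** There is a $\sigma$-field $\mathcal F$ containing $z_t$, the sample and the random starts, and an $\mathcal F$-measurable $\mu_t=O_p(1)$, such that:

(1) Given $\mathcal F$ and $e_t$, the vector $f_t^0$ has a density bounded by $\mu_t(1+\|f\|)^{-\bar r-1}$.

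(2) $\mathbb E(|u'e_t/\sigma|^{\bar r}\mid\mathcal F)\le\mu_t$ for all $\mathcal F$-measurable unit vectors $u$.

For Gaussian autoregressive factors and errors as in the simulations of UW, this holds once $t-T\ge C\log N$. With serially independent errors it holds at $t=T+1$. The gap only concerns the age of the loading estimates and causes no detection delay.

The last assumption collects conditions of the type used by Bai (2003) for limit distributions. Let $F_j$ be the $T\times r_j^0$ matrix whose $t$-th row is $f_t^{0\prime}$ if $z_t=j$ and zero otherwise.

**Assumption 6.** For each $j$:

(1) $\Lambda_j^{0\prime}\Lambda_j^0/N\to\Sigma_{\Lambda_j}\succ0$.

(2) $F_j'F_j/T_j\xrightarrow{p}\Sigma_{F_j}\succ0$, and the variables $\|f_t^0\|^2$ are uniformly integrable.

(3) $\|E\Lambda_j^0\|^2=O_p(NT)$ and $\|F_j'E\Lambda_j^0\|^2=O_p(NT)$.

### 3.2 Asymptotic Results

**Convergence rate of the estimated loadings**

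**Theorem 1.** *Under Assumptions 1, 2(1), 3 and 4, for each $j$ there is a random index $\pi(j)$ such that*
$$\kappa(\Lambda_j^0,\tilde\Lambda_{\pi(j)})+\kappa(\tilde\Lambda_{\pi(j)},\Lambda_j^0)=O_p(1).$$
*Consequently, for some $\tilde H_j=O_p(1)$,*
$$\frac1N\|M_{\tilde\Lambda_{\pi(j)}}\Lambda_j^0\|_F^2+\frac1N\|\tilde\Lambda_{\pi(j)}-\Lambda_j^0\tilde H_j\|_F^2=O_p(\delta_{NT}^{-2}).$$
*If Assumption 2(2) also holds, $\pi$ is a permutation w.p.a.1.*

This is the rate of UW's Theorem 3, obtained here without any separation between regimes. Without (1), they have only $O_p(\delta_{NT}^{-1/2})$. From now on we relabel the estimated regimes so that $\pi$ is the identity.

**Consistency of the estimated regime probabilities**

Let $\tau_{jk}=1+\log^+(|\Sigma_j^0|/|\Sigma_k^0|)$.

**Theorem 2.** *Let Assumptions 1–4 hold.*

*(1) For each $j$,*
$$\frac1T\sum_{t=1}^T|\tilde p_{tj}-1_{z_t=j}|\xrightarrow{p}0 .$$
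*Assumption 1(3) can be dropped here if $\kappa_{NT}\ge(N/\sigma^2)^c$ for some $c>0$.*

*(2) At any date satisfying Assumption 5, $\tilde p_{tj}-1_{z_t=j}\xrightarrow{p}0$. Moreover, for $k\ne j$,*
$$1_{z_t=j}\,\mathbb E(\tilde p_{tk}\mid\mathcal F)=O_p\big(|I+G_{jk}/\tau_{jk}|^{-1/2}\big).$$

The date in part (2) may be a turning point, so one observation from the new regime suffices. Since $1_{\hat z_t=k}\le J^0\tilde p_{tk}$, the bound also applies to the probability of misclassification.

**Remark 1.** Assumptions 1(3) and 3 are not implied by those of UW. However, the proof of part (1) needs only $\|E\|^2=O_p(T\sigma^2)$ and $N/\sigma^2\to\infty$. Their error conditions give $\|\mathbb EE'E\|=O(T)$ and $\|E'E-\mathbb EE'E\|_F=O_p(N\sqrt T)$. Part (1) therefore holds under their error conditions with $\sigma^2=1+N/\sqrt T$. Under (1), $\kappa_{NT}\ge cN/\sigma^2$, so Assumption 1(3) is then unnecessary.

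If (1) does hold, we also recover the uniform statement of UW's Theorem 2, with 16 replaced by 4.

**Proposition 2.** *Let Assumptions 1–4, 6(1) and condition (1) hold, and fit the true numbers of factors. Suppose $\mathbb E\|f_t^0\|^\alpha$, $\mathbb E|e_{it}|^\alpha$ and $\mathbb E\|N^{-1/2}\Lambda_j^{0\prime}e_t\|^\beta$ are bounded, where $\alpha>4$ and $\beta\ge2$. If $T^{4/\alpha}/N\to0$ and $T^{2/\alpha+2/\beta}/N\to0$, then w.p.a.1*
$$\max_{j,\,t\le T}|\tilde p_{tj}-1_{z_t=j}|\le\exp(-c\delta_{NT}^2).$$

**Necessity of the identification condition**

The *error fraction* of an estimated state sequence is the proportion of misclassified dates, minimized over relabelings.

**Theorem 3.** *(1) Take any loadings satisfying Assumption 2(1). Let the states be i.i.d. uniform. Given the states, let $f_t^0\sim\mathcal N(0,I)$ and $e_t\sim\mathcal N(0,I_N+(N/T)P^0)$, all independent. Then Assumptions 1, 3 and 4 hold, as does Assumption 5 at $t=T+1$. Every estimator $\check z_t$, even one that knows the loadings, satisfies*
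$$\Pr(\check z_t\ne z_t\mid x_s,\ s\ne t)\ge c\min\{1,|\Sigma_j^0|/|\Sigma_k^0|\}^{1/2}\,|I+G_{jk}|^{-1/2}$$
*for all $j\ne k$. If $\kappa_{NT}\not\to\infty$, no estimator has error fraction $o_p(1)$. When $N=O(T)$, the same holds with i.i.d. $\mathcal N(0,\sigma^2)$ errors.*

*(2) Let $N\ge T$ be even and fix any $A>0$. There is a family of one-factor, two-regime models satisfying Assumptions 1, 2(1), 3 and 4, with $\kappa_{NT}\ge A$ for large $T$, over which every estimator has maximal expected error fraction at least $1/4-o(1)$. The errors in this family are serially uncorrelated and independent of the factors and states, and their covariance matrix has bounded absolute row sums.*

Theorems 2 and 3 give the main conclusion. For any sequence of loadings with $\|\Lambda_j^0\|^2=O(N)$, **the regimes can be recovered under all processes allowed by Assumptions 1, 3 and 4 if and only if $\kappa_{NT}\to\infty$.** Part (2) of Theorem 3 shows that the term $N/T$ remains necessary for weakly correlated errors.

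If the determinants $|\Sigma_j^0|$ have bounded ratios, the upper and lower bounds match. The optimal error is then of order $\max_{j\ne k}|I+G_{jk}|^{-1/2}$.

For example, take two regimes with equally many pervasive factors and $N=O(T)$. Suppose $\Lambda_1^{0\prime}M_{\Lambda_2^0}\Lambda_1^0$ has $n$ nonzero eigenvalues, each of order $\Delta\to\infty$. The optimal error is of order $\Delta^{-n/2}$. Even for a switch with $\Delta$ of order $N$, it is $N^{-1/2}$ when one factor switches and $N^{-1}$ when two do. This agrees with the ranking of the designs in UW's simulations.

**Limit distributions of the estimated loadings**

We say that $Y_i=o_p(1)$ for *almost all* $i$ if this holds uniformly on nonrandom sets containing a proportion $1-o(1)$ of the indices. Define
$$m_{NT}=\frac1T\sum_{t=1}^T(1-\tilde p_{tz_t})\|f_t^0\|^2 .$$

**Theorem 4.** *Under Assumptions 1–4 and 6, $m_{NT}=o_p(1)$. There are matrices $H_j$ with $\|H_j\|+\|H_j^{-1}\|=O_p(1)$ for which the following hold.*

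*(1) We have*
$$\frac1N\big\|\hat\Lambda_jH_j^{-1}-\Lambda_j^0-E'F_j(F_j'F_j)^{-1}\big\|_F^2=O_p\big(m_{NT}\delta_{NT}^{-2}+\delta_{NT}^{-4}\big).$$

*(2) If $T=O(N)$, or more generally if $\sqrt T/N\to0$ and $Tm_{NT}/N\xrightarrow{p}0$, then for almost all $i$,*
$$\sqrt{T_j}\big(H_j'^{-1}\hat\lambda_{ji}-\lambda_{ji}^0\big)=\Big(\frac{F_j'F_j}{T_j}\Big)^{-1}\frac1{\sqrt{T_j}}\sum_{t:z_t=j}f_t^0e_{it}+o_p(1).\tag{5}$$

*(3) Let $T=O(N)$ and prescribe a series $i$ with $P^0_{ii}=O(1/N)$. Let $\mathcal B\ni i$ be a set of series with $\sum_{k\in\mathcal B}P^0_{kk}\to0$. Let $\mathcal G$ be generated by the states, factors, random starts and errors outside $\mathcal B$. Suppose the $i$-th column $E_i$ of $E$ satisfies $\|\mathbb E(E_iE_i'\mid\mathcal G)\|=O_p(1)$. Compute $\tilde\Lambda$ and $\tilde p_{tj}$ with the series in $\mathcal B$ set to zero, and use all series in the last M-step. Then parts (1) and (2) hold for this estimator, and (5) holds for the prescribed $i$.*

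If the normalized sum in (5) converges to $\mathcal N(0,\Phi_{ji})$, as UW assume, the left side converges to $\mathcal N(0,\Sigma_{F_j}^{-1}\Phi_{ji}\Sigma_{F_j}^{-1})$. This is the limit when both regimes and factors are observed. For $T=O(N)$ it holds however slowly $\kappa_{NT}$ diverges.

**Limit distributions of the estimated factors**

**Theorem 5.** *Let Assumptions 1–4 and 6 hold, with $\sqrt N/T\to0$. For almost all $t\le T$, and at any date satisfying Assumption 5, $\hat z_t=z_t$ w.p.a.1 and*
$$\sqrt N\big(H_{z_t}\hat f_t-f_t^0\big)=\Big(\frac{\Lambda_{z_t}^{0\prime}\Lambda_{z_t}^0}N\Big)^{-1}\frac{\Lambda_{z_t}^{0\prime}e_t}{\sqrt N}+o_p(1).$$

Suppose that, given $z_t=j$, we have $N^{-1/2}\Lambda_j^{0\prime}e_t\xrightarrow{d}\mathcal N(0,\Gamma_{jt})$. The limit in that regime is then $\mathcal N(0,\Sigma_{\Lambda_j}^{-1}\Gamma_{jt}\Sigma_{\Lambda_j}^{-1})$.

**Validity of the algorithm**

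**Theorem 6.** *Let Assumptions 1, 2(1), 3 and 4 hold. If the number of starts tends to infinity, at any rate, the output of the algorithm in Section 2.3 is a near maximizer.*

The result is asymptotic. Our lower bound on the success probability of one start is independent of $N$ and $T$, but decreases exponentially in $r_+$.

## 4 Determining the Number of Regimes and the Number of Factors

Fix $\bar J\ge J^0$. For each $J\le\bar J$, let $\hat l_J$ be the log-likelihood reached by the algorithm with $J$ regimes, $\bar r$ columns in each, and a diverging number of starts. For a penalty $\eta_{NT}$, define
$$\tilde J=\arg\max_{J\le\bar J}\{\hat l_J/T-J\eta_{NT}\}.$$
In the selected fit, let $\tilde r_j$ count the eigenvalues of $\tilde\Lambda_j'\tilde\Lambda_j$ that exceed $\sigma^2\eta_{NT}$.

**Theorem 7.** *Let Assumptions 1–4 hold, with $\eta_{NT}\to\infty$ and $\eta_{NT}=o(\log\kappa_{NT})$. Then $\tilde J=J^0$ w.p.a.1. If, in addition, the smallest eigenvalue of $\Lambda_j^{0\prime}\Lambda_j^0/(\sigma^2\eta_{NT})$ diverges, then $\tilde r_j=r_j^0$ w.p.a.1.*

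The choice $\eta_{NT}=\sqrt{\log\delta_{NT}}$ works whenever $\kappa_{NT}$ grows like a positive power of $\delta_{NT}$. Unlike UW's Theorem 7, this result allows shrinking switches and nested regimes.

## 5 Conclusions

One observation identifies the regime of a large factor model under much weaker conditions than (1). The exact requirement is $\kappa_{NT}\to\infty$, and the EM algorithm with working variance $1+N/T$ attains it.

Three questions remain. First, our necessity result concerns the whole class of processes in Section 3.1. Weaker switches may suffice when regimes become increasingly persistent, or when the errors are i.i.d. and $N/T\to\infty$. Second, we have not shown that the error rate is optimal when the determinants have different orders. Third, our limit distributions for a prescribed series or date withhold some data, and it would be useful to know whether this is needed.

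## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71, 135–171.

Bai, J., Han, X. and Shi, Y. (2020). Estimation and inference of change points in high-dimensional factor models. *Journal of Econometrics* 219, 66–100.

Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. *Journal of Econometrics* 235, 1893–1916.

Bakshi, A. and Kothari, P. (2020). Outlier-robust clustering of non-spherical mixtures. arXiv:2005.02970.

Barigozzi, M. and Massacci, D. (2025). Modelling large dimensional datasets with Markov switching factor models. *Journal of Econometrics* 247; arXiv:2210.09828.

Dempster, A., Laird, N. and Rubin, D. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B* 39, 1–38.

Duan, J., Bai, J. and Han, X. (2023). Quasi-maximum likelihood estimation of break point in high-dimensional factor models. *Journal of Econometrics* 233, 209–236.

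Fischler, M. and Bolles, R. (1981). Random sample consensus. *Communications of the ACM* 24, 381–395.

Gurdogan, H. and Menz, G. (2026). A sharp signal-to-noise threshold for quasi-maximum likelihood breakpoint estimation. arXiv:2609.12271.

Kaddouri, I. and Ndaoud, M. (2026). Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models. arXiv:2610.09123.

Latała, R. (2005). Some estimates of norms of random matrices. *Proceedings of the American Mathematical Society* 133, 1273–1282.

Liu, X. and Chen, R. (2016). Regime-switching factor models for high-dimensional time series. *Statistica Sinica* 26, 1427–1451.

Moon, H. R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica* 83, 1543–1579.

Pelger, M. and Xiong, R. (2022). State-varying factor models of large dimensions. *Journal of Business & Economic Statistics* 40, 1315–1333.

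Tipping, M. and Bishop, C. (1999). Mixtures of probabilistic principal component analyzers. *Neural Computation* 11, 443–482.

Urga, G. and Wang, F. (2024). Estimation and inference for high dimensional factor model with regime switching. *Journal of Econometrics* 241, 105752. Theorem numbers refer to arXiv:2205.12126.

Vempala, S. and Wang, G. (2004). A spectral algorithm for learning mixture models. *Journal of Computer and System Sciences* 68, 841–860.

# APPENDIX

We write $f_t=f_t^0$ and $s_t=\Lambda^0_{z_t}f_t$, and let $X^0=X-E$ be the matrix with rows $s_t'$. Put
$$\Theta=1+\frac1T\sum_t\|f_t\|^2+\frac{\|E\|^2}{T\sigma^2}=O_p(1).$$

## A Details for Theorem 1

**Lemma 1.** *For matrices $A,B,D$ with $N$ rows and at most $\bar r$ columns:*

*(1) $\Sigma(A)\preceq\kappa(A,B)\Sigma(B)$ and $\kappa(A,D)\le\kappa(A,B)\kappa(B,D)$.*

*(2) $\log\kappa(B,A)-\bar r\log\kappa(A,B)\le\log|\Sigma(B)|-\log|\Sigma(A)|\le\bar r\log\kappa(B,A)$.*

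**Proof.** Adding $AA'\preceq\|G(A,B)\|\Sigma(B)$ and $\sigma^2I\preceq\Sigma(B)$ gives the first claim. It implies $\Sigma(D)^{-1}\preceq\kappa(B,D)\Sigma(B)^{-1}$, which gives the second.

For (2), evaluate $|\sigma^2I+AA'+BB'|$ in two ways:
$$|\Sigma(A)|\,|I+G(B,A)|=|\Sigma(B)|\,|I+G(A,B)|.$$
Then use $\kappa\le|I+G|\le\kappa^{\bar r}$. ∎

Consider any candidate $\Lambda=(\Lambda_1,\dots,\Lambda_J)$, with $J$ at most a fixed $\bar J$ and at most $\bar r$ columns per block. Define
$$a_{jk}=\kappa(\Lambda_j^0,\Lambda_k),\qquad b_{jk}=\kappa(\Lambda_k,\Lambda_j^0),\qquad\Psi(\Lambda)=\max_j\min_k(a_{jk}+\log b_{jk}).$$
Let $\pi(j)$ attain the minimum. If $\pi(j)=\pi(j')=k$ with $j\ne j'$, Lemma 1 gives $\kappa_{jj'}\le a_{jk}b_{j'k}$, and likewise with $j,j'$ exchanged. Hence
$$\pi\text{ is not injective}\ \Longrightarrow\ \log\kappa_{NT}\le2\Psi(\Lambda).\tag{A.1}$$

Let $p_{tk}$ be the regime probabilities at $\Lambda$, and define
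$$g_{tk}=s_t'\Sigma(\Lambda_k)^{-1}s_t,\qquad d_{tk}=\log\frac{|\Sigma(\Lambda_k)|}{|\Sigma^0_{z_t}|}+x_t'\Sigma(\Lambda_k)^{-1}x_t-\frac{\|e_t\|^2}{\sigma^2}.$$
Then $\log L_{tk}=l_t^*-d_{tk}/2$, where $l_t^*$ depends on neither $\Lambda$ nor $k$. Set $l^*=\sum_tl_t^*$.

**Lemma 2.** *Let Assumptions 1(2), 2(1) and 4 hold.*

*(1) If $J=J^0$ and $a_{jj},b_{jj}\le K$ for all $j$, then $l(\Lambda)\ge l^*-CKT\Theta$.*

*(2) W.p.a.1, simultaneously for all candidates,*
$$l(\Lambda)\le l^*+CT(\Theta+h_{NT})-c\Big\{T\Psi(\Lambda)+\sum_{t,k}p_{tk}g_{tk}\Big\}.$$

**Proof.** *Step (1): bounds at one date.* Let $P$ project on the columns of $\Lambda^0$ and $\Lambda$ together, and put $u_t=Pe_t/\sigma$. Since $P$ has bounded rank,
$$\sum_t\|u_t\|^2\le C\|E\|^2/\sigma^2\le CT\Theta.\tag{A.2}$$
On the orthogonal complement of the range of $P$, $\Sigma(\Lambda_k)$ equals $\sigma^2I$. Therefore
$$x_t'\Sigma(\Lambda_k)^{-1}x_t-\|e_t\|^2/\sigma^2=\|\Sigma(\Lambda_k)^{-1/2}(s_t+\sigma u_t)\|^2-\|u_t\|^2.$$
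Because $\|\sigma\Sigma(\Lambda_k)^{-1/2}\|\le1$, it follows that
$$\tfrac12g_{tk}-2\|u_t\|^2\le d_{tk}-\log\frac{|\Sigma(\Lambda_k)|}{|\Sigma^0_{z_t}|}\le2g_{tk}+\|u_t\|^2.\tag{A.3}$$

Let $v_{jk}$ be a leading unit eigenvector of $G(\Lambda_j^0,\Lambda_k)$. For $z_t=j$,
$$(a_{jk}-1)(v_{jk}'f_t)^2\le g_{tk}\le a_{jk}\|f_t\|^2.\tag{A.4}$$
Lemma 1(2) now gives
$$d_{tk}\ge\log b_{jk}-\bar r\log a_{jk}+\tfrac12g_{tk}-2\|u_t\|^2,\tag{A.5}$$
$$d_{tk}\le\bar r\log b_{jk}+2a_{jk}\|f_t\|^2+\|u_t\|^2.\tag{A.6}$$
Keeping only the true path in the likelihood yields $l(\Lambda)\ge l^*-\frac12\sum_td_{tz_t}-CT$. With (A.2) and (A.6), this proves part (1).

*Step (2): regime probabilities.* Changing one state in a path changes its working prior probability by at most a fixed factor. Thus, for all $k,k'$,
$$p_{tk}\le C\exp\{-(d_{tk}-d_{tk'})/2\}.\tag{A.7}$$
Since $xe^{-x/2}$ is bounded for $x\ge0$, we get $\sum_kp_{tk}d_{tk}\le\min_kd_{tk}+C$. Also $l(\Lambda)\le\sum_t\max_k\log L_{tk}$. Hence
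$$l(\Lambda)\le l^*-\tfrac12\sum_{t,k}p_{tk}d_{tk}+CT.\tag{A.8}$$

*Step (3): absorbing the determinant.* For $z_t=j$, put $w_{tk}=(v_{jk}'f_t)^2+\sigma^2/N$. Assumption 2(1) gives $a_{jk}\le1+MN/\sigma^2$. By (A.4),
$$a_{jk}w_{tk}\le g_{tk}+\|f_t\|^2+C.$$
Apply $\bar r\log x\le x/4+C$ at $x=a_{jk}w_{tk}$ to obtain
$$\bar r\log a_{jk}\le\tfrac14g_{tk}+\tfrac14\|f_t\|^2+C+\bar r\log^+(1/w_{tk}).$$
Insert this in (A.5) and sum. There are boundedly many vectors $v_{jk}$, so
$$\sum_{t,k}p_{tk}d_{tk}\ge\mathcal D-CT(\Theta+h_{NT}),\qquad\mathcal D:=\sum_{t,k}p_{tk}\big(\log b_{z_tk}+\tfrac14g_{tk}\big).\tag{A.9}$$

*Step (4): matching regimes.* Take $\epsilon=\min_jq_j^0/(4\bar J)$, and let $c_0$ be the corresponding constant in Assumption 1(2). Work on the event where that assumption's bound holds and $T_j\ge q_j^0T/2$ for all $j$. This event does not depend on $\Lambda$.

For each $j$, some $k$ satisfies $\sum_{t:z_t=j}p_{tk}\ge2\epsilon T$. Dates with $|v_{jk}'f_t|>c_0$ carry at least $\epsilon T$ of this weight. All terms of $\mathcal D$ are nonnegative, so (A.4) gives
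$$\mathcal D\ge\epsilon T\{\log b_{jk}+c_0^2(a_{jk}-1)/4\}.$$
Hence $\mathcal D\ge cT(\Psi(\Lambda)-1)$. Also $\mathcal D\ge\frac14\sum_{t,k}p_{tk}g_{tk}$. Averaging these two bounds and using (A.8) and (A.9) proves part (2). ∎

**Proof of Theorem 1.** Since $\kappa(A,A)\le2$, Lemma 2(1) gives $l(\Lambda^0)\ge l^*-O_p(T)$. A near maximizer satisfies the same bound. By Lemma 2(2), at $\Lambda=\tilde\Lambda$,
$$\Psi(\tilde\Lambda)+\frac1T\sum_{t,k}\tilde p_{tk}g_{tk}=O_p(h_{NT}).\tag{A.10}$$
With $h_{NT}=O_p(1)$, this is the first assertion.

Apply (3) column by column, in both orders. This gives $\|M_{\tilde\Lambda_{\pi(j)}}\Lambda_j^0\|_F^2=O_p(\sigma^2)$, and a matrix $\tilde H_j=O_p(1)$ with $\|\tilde\Lambda_{\pi(j)}-\Lambda_j^0\tilde H_j\|_F^2=O_p(\sigma^2)$. The last assertion follows from (A.1). ∎

Unless another candidate is specified, $a_{jk},b_{jk},d_{tk},g_{tk},u_t,v_{jk}$ and $\Psi$ are henceforth evaluated at $\tilde\Lambda$.

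## B Details for Theorem 2

**Proof of Theorem 2.** *Part (1).* We first check that $\Psi=o_p(\log\kappa_{NT})$. Under Assumption 1(3), this follows from (A.10). Without it, Assumption 1(2) gives, for every $\epsilon>0$,
$$h_{NT}\le C_\epsilon+\epsilon\log(N/\sigma^2)\quad\text{w.p.a.1}.$$
So (A.10) again suffices if $\kappa_{NT}\ge(N/\sigma^2)^c$. In either case (A.1) permits the relabeling, after which $a_{jj}+\log b_{jj}\le\Psi$ for all $j$.

Fix $K$. Call $t$ *regular* if $\|f_t\|^2+\|u_t\|^2\le K$ and $|v_{z_tk}'f_t|\ge1/K$ for all $k$. Let $t$ be regular, with $z_t=j\ne k$. For $a\ge1$,
$$\frac{a-1}{2K^2}-\bar r\log a\ge\log a-C_K.$$
Thus (A.4)–(A.6) imply $d_{tk}\ge\log(a_{jk}b_{jk})-C_K$ and $d_{tj}\le C_K\Psi$.

Lemma 1 gives $\kappa_{jk}\le a_{jk}b_{kk}$ and $\kappa_{kj}\le a_{kk}b_{jk}$. Therefore $\log(a_{jk}b_{jk})\ge\log\kappa_{NT}-\Psi$. By (A.7),
$$\tilde p_{tk}\le C\kappa_{NT}^{-1/2}e^{C_K\Psi}=o_p(1),\tag{B.1}$$
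uniformly over regular dates. By (A.2) and Assumption 1(1)–(2), taking $K$ large makes the proportion of other dates arbitrarily small, with arbitrarily high limiting probability. This proves part (1).

*Part (2).* The projector $P$ and the vectors $v_{jk}$ are $\mathcal F$-measurable. Assumption 5 gives $\mathbb E(\|u_t\|^{\bar r}\mid\mathcal F)\le C\mu_t$ and $\|f_t\|=O_p(1)$. It also bounds the conditional density of $v_{z_tk}'f_t$ by $C\mu_t$. Hence $t$ is regular with arbitrarily high probability for large $K$, and (B.1) gives consistency.

For the rate, work on the $\mathcal F$-event where $z_t=j$, $\Psi\le K$ and $\mu_t\le K$. Constants may depend on $K$. Write $G=G_{jk}$ and $\tau=\tau_{jk}$. Lemma 1 gives
$$g_{tk}\ge f_t'Gf_t/b_{kk},\qquad\log\big(|\Sigma(\tilde\Lambda_k)|/|\Sigma_j^0|\big)\ge-\tau-\bar r\log a_{kk}.$$
By (A.3) and (A.6), for some constants $c_1,C_1$,
$$d_{tk}-d_{tj}\ge2c_1f_t'Gf_t-C_1(\tau+\|f_t\|^2+\|u_t\|^2).$$

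Write $f_t=(y_1,y_2)$ in an orthonormal eigenbasis of $G$. Here $y_1$ contains the $n$ coordinates whose eigenvalues exceed $C_1\tau/c_1$, and $G_1$ is the corresponding block of $G$. With $\omega=\tau+\|y_2\|^2+\|u_t\|^2\ge1$, inequality (A.7) gives
$$\tilde p_{tk}\le C\min\big\{1,\exp[-(c_1y_1'G_1y_1-C_1\omega)/2]\big\}.$$
The integral of the right side over $y_1$ is at most
$$C|G_1|^{-1/2}\omega^{n/2}\le C|G_1/\tau|^{-1/2}(1+\|y_2\|)^n(1+\|u_t\|)^n.$$
Given $\mathcal F$ and $e_t$, the density of $f_t$ is at most $K(1+\|y_2\|)^{-\bar r-1}$. The function $(1+\|y_2\|)^{n-\bar r-1}$ is integrable on $\mathbb R^{r_j^0-n}$. Integrating over $y_2$ and then over $e_t$ gives
$$\mathbb E(\tilde p_{tk}\mid\mathcal F)\le C|G_1/\tau|^{-1/2}\le C|I+G/\tau|^{-1/2},$$
where an empty determinant equals one. Since $\Psi+\mu_t=O_p(1)$, the result follows. ∎

**Proof of Proposition 1.** Condition on the states. Let $n_0=\lceil\log_2\log T\rceil$. For $s\in\{2^{-n}:0\le n\le n_0\}$, define $\chi_s(x)=\min\{1,(2-|x|/s)^+\}$. This function is $1/s$-Lipschitz and lies between $1_{|x|\le s}$ and $1_{|x|\le2s}$.

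For fixed $v$ and $s$, the average $T^{-1}\sum_{t:z_t=j}\chi_s(v'f_t)$ has mean at most $4Ms$. By mixing, its variance is at most $CT^{-\nu}$. A $(\log T)^{-2}$-net of the unit sphere has size polynomial in $\log T$. Chebyshev's inequality on this net and the Lipschitz property give
$$\frac1T\#\{t:z_t=j,\ |v'f_t|\le s\}\le4Ms+O_p(1/\log T),$$
uniformly in $v$ and $s$. This proves Assumption 1(2).

Since $N/\sigma^2\le T$,
$$\log^+\frac1{x^2+\sigma^2/N}\le2\log2\sum_{n=0}^{n_0-1}1_{|x|\le2^{-n}}+(\log T)\,1_{|x|\le2^{-n_0}}.$$
Averaging over dates proves Assumption 1(3). ∎

**Proof of Proposition 2.** By Theorem 1 and Assumption 6(1), $\tilde\Lambda_k$ has rank at least $r_k^0$ w.p.a.1. Counting columns gives equality. Consequently $\|P_{\tilde\Lambda_k}-P_{\Lambda_k^0}\|=O_p(\delta_{NT}^{-1})$.

Let $\xi_t=1+\|f_t\|^2+\|e_t\|^2/N$. Uniformly over dates with $z_t=j\ne k$,
$$x_t'\Sigma(\tilde\Lambda_k)^{-1}x_t\ge\sigma^{-2}\|M_{\tilde\Lambda_k}x_t\|^2\ge\sigma^{-2}\|M_{\Lambda_k^0}x_t\|^2-O_p(\delta_{NT})\xi_t,$$
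$$x_t'\Sigma(\tilde\Lambda_j)^{-1}x_t\le\big(\|e_t\|/\sigma+\sqrt{a_{jj}}\|f_t\|\big)^2\le\sigma^{-2}\|e_t\|^2+O_p(\delta_{NT})\xi_t.$$
The two log-determinants differ by $O_p(\log\delta_{NT})$, by Theorem 1.

The moment conditions give $\max_t\xi_t=O_p(T^{2/\alpha})=o_p(\delta_{NT})$. They also give, uniformly in $t$,
$$\begin{aligned}\|M_{\Lambda_k^0}x_t\|^2-\|e_t\|^2&=\|M_{\Lambda_k^0}s_t\|^2+2e_t'M_{\Lambda_k^0}s_t-\|P_{\Lambda_k^0}e_t\|^2\\&\ge cN-O_p\big(N^{1/2}T^{1/\alpha+1/\beta}+T^{2/\beta}\big).\end{aligned}$$
Thus $d_{tk}-d_{tj}\ge c\delta_{NT}^2$ at all these dates w.p.a.1, and (A.7) applies. ∎

## C Proof of Theorem 3

*Part (1).* Assumption 1 follows from Proposition 1, and Assumptions 4 and 5 are immediate. For Assumption 3, write $E=\mathcal E(I-P^0)+\sigma\mathcal EP^0$, where $\mathcal E$ is standard Gaussian. The two terms have norms $O_p(\sqrt{N+T})$ and $O_p(\sigma\sqrt T)$.

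Only $P^0x_t$ is informative about $z_t$. In regime $j$ it has a centered Gaussian density $\varphi_j$, whose covariance $\Sigma_j$ is the restriction of $\Sigma_j^0$ to the range of $P^0$. This range has bounded dimension. We have
$$\min\{\varphi_j(y),\varphi_k(y)\}\ge c\max\{|\Sigma_j|,|\Sigma_k|\}^{-1/2}\exp\{-\tfrac12y'(\Sigma_j^{-1}+\Sigma_k^{-1})y\}.$$
Integration gives
$$\int\min\{\varphi_j,\varphi_k\}\ge c\left(\frac{\min\{|\Sigma_j|,|\Sigma_k|\}}{|\Sigma_j+\Sigma_k|}\right)^{1/2}.$$
On the range of $P^0$, $\Sigma_j+\Sigma_k\preceq2(\Sigma_k+\Lambda_j^0\Lambda_j^{0\prime})$. Hence $|\Sigma_j+\Sigma_k|\le C|\Sigma_k|\,|I+G_{jk}|$.

Let $\varrho_t=1-\max_j\Pr(z_t=j\mid x_t)$. Since dates are independent, the error probability in the theorem is at least $\mathbb E\varrho_t\ge(J^0)^{-1}\int\min\{\varphi_j,\varphi_k\}$. This proves the stated bound.

Now suppose $\kappa_{NT}\le K$ along a subsequence. Choose a pair with $\kappa_{jk},\kappa_{kj}\le K$, ordered so that $|\Sigma_j^0|\ge|\Sigma_k^0|$. Then $\mathbb E\varrho_t\ge cK^{-\bar r/2}$.

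Given the data, the states are independent. For each fixed relabeling, the number of errors therefore has conditional mean at least $\sum_t\varrho_t$ and conditional variance at most $T$. The $\varrho_t$ are i.i.d. and bounded. Chebyshev's inequality and a union bound over relabelings keep the error fraction away from zero w.p.a.1 along the subsequence.

If $N=O(T)$, i.i.d. $\mathcal N(0,\sigma^2)$ errors satisfy the same assumptions and give the same densities $\varphi_j$.

*Part (2).* Let $f_t,\zeta_t,\zeta_t^*$ be independent uniform signs, with $\zeta_t$ coding the state. Let $\theta$ and $\theta^*$ be uniform on the vectors in $\{\pm\sqrt{A/T}\}^N$ with zero sum, and let $\varepsilon_t\sim\mathcal N(0,I_N)$. All these variables are independent. With $\iota$ the vector of ones, set
$$x_t=(\iota+\zeta_t\theta)f_t+e_t,\qquad e_t=\theta^*\zeta_t^*f_t+\varepsilon_t.$$

The family is indexed by $\theta$, and its loadings are $\iota\pm\theta$. Since $\|M_{\iota-\theta}(\iota+\theta)\|^2=4AN/(T+A)$, we have $\kappa_{NT}\ge A$ for $T\ge A$.

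The signs $\zeta_t^*f_t$ are i.i.d. and independent of the factors and states. The errors are thus serially uncorrelated and independent of both. Their covariance matrix has absolute row sums $1+2A/T$, and $\|E\|\le\sqrt{AN}+O_p(\sqrt{N+T})$. Assumptions 1, 2(1) and 4 are immediate.

Exchanging $(\theta,\zeta)$ with $(\theta^*,\zeta^*)$ leaves $X$ unchanged. So, averaged over $\theta$, any estimator has the same expected error fraction against $\zeta$ as against $\zeta^*$. The error fraction obeys the triangle inequality, and its expected value between $\zeta$ and $\zeta^*$ tends to $1/2$. Each of the two expectations is therefore at least $1/4-o(1)$. ∎

## D Details for Theorems 4 and 5

We use the following consequence of bounded convergence and Markov's inequality. If the average of $\min\{1,\|Y_i\|^2\}$ over $i$ is $o_p(1)$, then $Y_i=o_p(1)$ for almost all $i$.

**Proof of Theorem 4.** Theorem 2(1) and uniform integrability give $m:=m_{NT}=o_p(1)$.

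*Step (1): the weighted data.* Fix $j$ and write $\Lambda=\Lambda_j^0$, $\hat\Lambda=\hat\Lambda_j$ and $F=F_j$. Define
$$D=\operatorname{diag}(\tilde p_{tj}),\quad D_0=\operatorname{diag}(1_{z_t=j}),\quad F^*=X^0\Lambda(\Lambda'\Lambda)^{-1},\quad\Xi=X^0M_\Lambda.$$
Then $F=D_0F^*$, $D_0\Xi=0$ and $\Xi\Lambda=0$. The weighted data are
$$Y:=D^{1/2}X=\bar F\Lambda'+Z,\qquad\bar F=D^{1/2}F^*,\qquad Z=D^{1/2}(\Xi+E).$$

We have $\sigma^{-2}M_\Lambda\preceq\Sigma(\Lambda)^{-1}\preceq b_{jj}\Sigma(\tilde\Lambda_j)^{-1}$. Hence (A.10) yields
$$\|D^{1/2}\Xi\|_F^2\le\sigma^2b_{jj}\sum_t\tilde p_{tj}g_{tj}=O_p(T\sigma^2).\tag{D.1}$$
In particular, $\|Z\|=O_p(\sigma\sqrt T)=o_p(\sqrt{NT})$.

Row $t$ of $F^*$ has norm at most $C\|f_t\|$, and $|\tilde p_{tj}-1_{z_t=j}|\le1-\tilde p_{tz_t}$. Therefore
$$\|\bar F'\bar F-F'F\|+\|(D-D_0)F^*\|^2+\|D^{1/2}(I-D_0)F^*\|^2\le CTm.\tag{D.2}$$

*Step (2): expansion.* Let $W$ be the diagonal matrix of the $r_j^0$ largest eigenvalues of $Y'Y$. By Weyl's inequality, these have exact order $NT$ in probability. The M-step gives
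$$Y'Y\hat\Lambda=\hat\Lambda W,\qquad\hat\Lambda'\hat\Lambda=W/\operatorname{tr}D-\sigma^2I.$$
The eigenvalues of $\hat\Lambda'\hat\Lambda$ therefore have exact order $N$.

Set $V=Y\hat\Lambda W^{-1}=O_p(T^{-1/2})$ and $H=H_j=\bar F'V=O_p(1)$. Since $\hat\Lambda=Y'V$,
$$\hat\Lambda-\Lambda H=Z'V=O_p(\sigma).\tag{D.3}$$
As $\sigma=o(\sqrt N)$, it follows that $H^{-1}=O_p(1)$.

Substitute $V=\bar F(\bar F'\bar F)^{-1}H+M_{\bar F}Z\hat\Lambda W^{-1}$ in (D.3). This gives
$$\hat\Lambda H^{-1}-\Lambda-E'F(F'F)^{-1}=R_1+R_2+R_3,$$
where
$$\begin{aligned}R_1&=\{E'(D-D_0)F^*+\Xi'D(I-D_0)F^*\}(\bar F'\bar F)^{-1},\\R_2&=E'F\{(\bar F'\bar F)^{-1}-(F'F)^{-1}\},\\R_3&=Z'M_{\bar F}Z\hat\Lambda W^{-1}H^{-1}.\end{aligned}$$
By (D.1) and (D.2), their norms are $O_p(\sigma\sqrt m)$, $O_p(\sigma m)$ and $O_p(\sigma^2/\sqrt N)$. This proves part (1). Under the conditions of part (2), the bound in part (1) is $o_p(1/T)$, which proves (5) for almost all $i$.

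*Step (3): a prescribed series.* Put $\epsilon_N=\sum_{k\in\mathcal B}P^0_{kk}$. Every $y$ in the range of $P^0$ satisfies $y_k^2\le P^0_{kk}\|y\|^2$. Setting its coordinates in $\mathcal B$ to zero thus retains a proportion at least $1-\epsilon_N$ of $\|y\|^2$.

By (3), the modified panel satisfies Assumptions 1–4, so $m=o_p(1)$. The same norm comparison, applied to the vectors $s_t-\Lambda b$, transfers the bound $O_p(T\sigma^2)$ in (D.1) from the modified panel to the full one. Steps (1) and (2) therefore remain valid.

Let $\Xi_i$ and $Z_i$ be the $i$-th columns of $\Xi$ and $Z$. The rows of $\Xi$ lie in the range of $P^0$, and $T=O(N)$. Hence
$$\|D^{1/2}\Xi_i\|^2\le P^0_{ii}\,O_p(T\sigma^2)=O_p(1).$$
By the assumption on $E_i$, every $\mathcal G$-measurable matrix $A$ with boundedly many columns satisfies
$$\|E_i'A\|+\|Z_i'A\|=O_p(\|A\|).\tag{D.4}$$
Also $\|Z_i\|=O_p(\sqrt T)$.

The matrices $D,D_0,F^*$ are $\mathcal G$-measurable. By (D.2) and (D.4), row $i$ of $R_1+R_2$ is $O_p(\sqrt{m/T})$.

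Let $\Lambda_-$ be $\Lambda$ with the rows in $\mathcal B$ set to zero. Since $\|\Lambda-\Lambda_-\|=o(\sqrt N)$, equation (D.3) gives
$$Z\hat\Lambda=D^{1/2}E\Lambda_-H+o_p(\sigma\sqrt{NT}).$$
The matrix $M_{\bar F}D^{1/2}E\Lambda_-$ is $\mathcal G$-measurable and has norm $O_p(\sigma\sqrt{NT})$. So row $i$ of $R_3$ is
$$\frac{O_p(\sigma\sqrt{NT})+\sqrt T\,o_p(\sigma\sqrt{NT})}{NT}=o_p(\sigma/\sqrt N)=o_p(T^{-1/2}).$$
This proves part (3). ∎

**Proof of Theorem 5.** Keep the preceding notation. The rate condition gives $\sigma^2=o(\sqrt N)$. Let $U=(\hat\Lambda'\hat\Lambda+\sigma^2I)^{-1}=O_p(1/N)$ and $\Pi=U\hat\Lambda'\Lambda$. For $z_t=j$,
$$\hat f_{tj}=\Pi\{f_t+(\Lambda'\Lambda)^{-1}\Lambda'e_t\}+U\hat\Lambda'M_\Lambda e_t.\tag{D.5}$$

By (D.3),
$$\Pi H-I=-\sigma^2U-U\hat\Lambda'Z'V=-UH'\Lambda'Z'V+O_p(\sigma^2/N).$$
The decomposition of $V$, Assumption 6(3) and (D.2) give
$$\Lambda'Z'V=\Lambda'E'DF^*(\bar F'\bar F)^{-1}H+\Lambda'R_3H=O_p\big(\sqrt{N/T}+\sqrt{Nm}+\sigma^2\big).$$
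This is $o_p(\sqrt N)$. Consequently $H\Pi-I=o_p(N^{-1/2})$.

The expression in braces in (D.5) has mean square $O_p(1)$ over the sample. Since $\|M_\Lambda\hat\Lambda\|=O_p(\sigma)$, the last term has mean square $O_p(\sigma^4/N^2)=o_p(1/N)$. At a date satisfying Assumption 5, conditioning on $\mathcal F$ gives the same orders for the squared norms themselves. Finally, Theorem 2 gives $\hat z_t=z_t$ w.p.a.1, both at such a date and for almost all $t\le T$. ∎

## E Proof of Theorem 6

The matrix $X^0$ has rank at most $r_+$. The best rank-$r_+$ approximation of $X$ therefore differs from $X^0$ by a matrix of rank at most $2r_+$ and norm at most $2\|E\|$. Hence
$$\sum_t\|\hat s_t-s_t\|^2\le8r_+\|E\|^2=O_p(T\sigma^2).$$

Let $q=\min_jq_j^0$ and fix $\epsilon>0$. There are constants $K$ and $c_0$ such that, for large $N,T$, the following hold with probability at least $1-\epsilon$.

- Each regime contains at least $3qT/4$ dates.
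- At most $qT/4$ dates have $\|f_t\|^2+\|\hat s_t-s_t\|^2/\sigma^2>K$.
- For every $j$ and unit $v$, at most $qT/4$ dates of regime $j$ have $|v'f_t|\le c_0$.

Condition on such a realization and consider the draws for block $j$ in order. Call a draw successful if it lies in regime $j$ and satisfies $\|f_t\|^2+\|\hat s_t-s_t\|^2/\sigma^2\le K$. For the first $r_j^0$ draws, require also $|v'f_t|>c_0$, where $v$ is a unit vector orthogonal to the factor vectors already drawn for this block. Given earlier successes, each draw succeeds with probability at least $q/4$. A whole start therefore succeeds with probability at least $(q/4)^{r_+}$.

A successful start has $\Lambda_j=\Lambda_j^0B_j+\Delta_j$, with $\|B_j\|+\|\Delta_j\|/\sigma\le C_K$. The first $r_j^0$ columns of $B_j$ have determinant at least $c_0^{r_j^0}$ in absolute value. So $B_j$ has a bounded right inverse $B_j^+$, and
$$\Lambda_j^0=\Lambda_jB_j^+-\Delta_jB_j^+.$$
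By (3), both $a_{jj}$ and $b_{jj}$ are bounded at this start. Lemma 2(1) shows that its log-likelihood is at least $l^*-C_\epsilon T\Theta$.

With a diverging number of starts, at least one succeeds with conditional probability tending to one. EM iterations do not decrease the likelihood (Dempster, Laird and Rubin, 1977). As $\epsilon$ is arbitrary, the output has log-likelihood at least $l^*-O_p(T)$. Lemma 2(2) gives $l(\Lambda^0)\le l^*+O_p(T)$, so the output is a near maximizer. ∎

## F Proof of Theorem 7

Lemma 2(2) gives $\hat l_J\le l^*+O_p(T)$ for every $J\le\bar J$. The proof of Theorem 6 gives $\hat l_{J^0}\ge l^*-O_p(T)$. Since $\eta_{NT}\to\infty$, no $J>J^0$ is selected w.p.a.1.

If $J<J^0$, the map $\pi$ cannot be injective. By (A.1) and Lemma 2(2),
$$\hat l_J\le l^*-cT\log\kappa_{NT}+O_p(T).$$
Since $\eta_{NT}=o(\log\kappa_{NT})$, no such $J$ is selected w.p.a.1.

For $J=J^0$, Lemma 1 gives $\Sigma_j^0/a_{jj}\preceq\Sigma(\tilde\Lambda_j)\preceq b_{jj}\Sigma_j^0$, and Theorem 1 gives $a_{jj}+b_{jj}=O_p(1)$. All eigenvalues of $\Sigma(\tilde\Lambda_j)$ after the first $r_j^0$ are therefore $O_p(\sigma^2)$. The first $r_j^0$, divided by $\sigma^2\eta_{NT}$, diverge in probability. Hence $\tilde r_j=r_j^0$ w.p.a.1. ∎
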